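# The Approximation Threshold of Empirical Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of a large margin classifier can be bounded using the covering number of its function class on the training sample. For a kernel machine this number is determined by the Gram matrix. We determine how accurately it can be computed from that matrix. For a sample of size $m$, let $H$ be the logarithm of the covering number plus $\log m$. We show that $H$ can be approximated within a factor $O((\log\log m)^2)$ in randomized polynomial time. The main theorem is that this order is optimal, unless NP has randomized quasi-polynomial time algorithms. No constant factor is possible unless NP $\subseteq$ BPP, even if the scale of the cover may be relaxed by any constant. By duality the same holds for the metric entropy of absolutely convex hulls in Hilbert space. Unless the polynomial hierarchy collapses, no efficiently checkable system of upper bounds captures this entropy up to constants. The fat-shattering dimension on the sample, in contrast, is given up to constants by a convex program.

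**Index Terms:** covering numbers, kernel machines, metric entropy of convex hulls, small ball probabilities, hardness of approximation.

## 1 Introduction

Williamson, Shawe-Taylor, Schölkopf and Smola [23] bounded the error of a classifier in terms of covering numbers observed on the training set. Their reason for preferring these to a combinatorial dimension was computational. They saw no simple way to estimate a dimension on the sample, whereas they could bound the covering numbers of a support vector machine by the eigenvalues of its Gram matrix.

This raises the question of how close an efficient procedure can come to the true covering number. Eigenvalues alone can lose a factor of order $\sqrt m/\log m$ in its logarithm (Section 3). One might still hope for a formula that uses the whole matrix and is correct up to constants.

By the duality theorem of Artstein, Milman and Szarek [4], this is the classical problem of finding the metric entropy of a convex hull in Hilbert space. Much is known about the worst case [7]. However, examples of Gao [10] and Lifshits [13] show that sets of comparable entropy can have hulls of different entropy. There has been no analogue of Talagrand's description of Gaussian width [22] that applies to every set.

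The closest algorithmic results concern the related minimax risk of estimating a point in the hull of $m$ vectors. Zhang [24] approximated it within $O(\log m)$, and recently gave an efficient estimator within $O((\log m/\log\log m)^{1/3})$ of it [25]. The familiar sources of hardness do not apply. Covering a finite metric space becomes easy once the radius may be doubled. The diameter of a polytope is hard to approximate from its facets [6], but trivial to compute from its vertices.

Theorems 4.4 and 5.1 settle the question. Allow an algorithm to lose a factor $a$ in the scale, and a factor $b$, larger than an absolute constant, in $H$. Under a standard complexity assumption, polynomial time is achievable exactly when $a^2b$ is at least of order $(\log\log m)^2$. The upper bound comes from a functional of Kuelbs and Li [11]. The lower bound, Theorem 5.1, is the principal result. It holds already for the Gaussian kernel, and its proof also shows that the minimax risk above is hard to approximate.

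Section 3 shows that the fat-shattering dimension on the sample is easy to approximate. For kernel machines, the computational comparison that motivated [23] is therefore reversed.

## 2 Background Results

Let $G$ be a nonzero $m\times m$ Gram matrix with $m\ge16$, and put $\Lambda=\ln\ln m$. We identify the sample with its feature vectors $x_1,\dots,x_m$, so that $G_{ij}=\langle x_i,x_j\rangle$. In their span, $\|\cdot\|$ is the Euclidean norm and $B$ is its unit ball. Set
$$K=\operatorname{conv}\{\pm x_1,\dots,\pm x_m\},\qquad K^\circ=\{w:\max_i|\langle w,x_i\rangle|\le1\}.$$
We write $N(A,A')$ for the least number of translates of $A'$ that cover $A$. Euclidean covering numbers do not depend on the ambient space. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. The letters $c,C$ denote positive absolute constants, which are fixed only when they carry a subscript.

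**Definition 2.1 (Empirical Covering Numbers)** *Let $\mathcal F_{\mathbf x}=\{(\langle w,x_i\rangle)_{i\le m}:w\in B\}$. Define*
$$\mathcal N(\epsilon,G)=N(\mathcal F_{\mathbf x},[-\epsilon,\epsilon]^m),\qquad H(\epsilon,G)=\ln\mathcal N(\epsilon,G)+\ln m .$$

This $\mathcal N$ is the covering number studied in [23]. The term $\ln m$ is already present in the generalization bound given there. Moving the centres of a cover into the class shows that
$$\mathcal N(\epsilon,G)\le N(B,\epsilon K^\circ)\le\mathcal N(\epsilon/2,G).\tag{1}$$

**Definition 2.2 (Estimators)** *Let $a,b\ge1$, possibly depending on $m$. An $(a,b)$-estimator is a randomized polynomial time algorithm that takes rational $G$ and $\epsilon>0$ and, with probability at least $0.9$, returns $\hat H$ such that*
$$H(\epsilon,G)\le\hat H\le b\,H(\epsilon/a,G).$$

In view of (1), the main theorem of [4] takes the following form.

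**Theorem 2.3 (Duality [4])** *There is an integer $C_0\ge2$ such that for all $G$ and $\epsilon$,*
$$\ln N(K,C_0\epsilon B)\le C_0\ln\mathcal N(\epsilon,G),\qquad \ln\mathcal N(C_0\epsilon,G)\le C_0\ln N(K,\epsilon B).$$

**Theorem 2.4 (Restricted Invertibility [21])** *Suppose a matrix has $N$ columns, operator norm at most $1$ and squared Frobenius norm $D$. Then some $\lfloor D/4\rfloor$ of its columns have a Gram matrix with all eigenvalues at least $D/(4N)$.*

The source of hardness is the PCP theorem with parallel repetition.

**Theorem 2.5 (Label Cover [3, 19, 9])** *There is an integer $c_0\ge1$ with the following property. From a 3CNF formula of size $n$ and an integer $t\ge1$ one can construct, in time $n^{O(t)}$, a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma,\Sigma'$ of size at most $2^{c_0t}$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$.*

*Labellings $\sigma:U\to\Sigma$ and $\sigma':V\to\Sigma'$ satisfy $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma'(v)$. If the formula is satisfiable, some labellings satisfy every edge. Otherwise no labellings satisfy more than a fraction $2^{-t}$ of the edges.*

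In the unsatisfiable case, let $y_u$ and $y'_v$ be nonnegative functions on $\Sigma$ and $\Sigma'$ with sums at most $Y$ and $Y'$. Drawing labels independently in proportion to these functions gives
$$\frac1{|E|}\sum_{e=(u,v)}\ \sum_{\sigma\in\Sigma}y_u(\sigma)\,y'_v(\pi_e(\sigma))\le YY'2^{-t}.\tag{2}$$

We also use the Chernoff bound. If $X$ is a sum of independent indicators with $\mathbb EX\le\mu$, then
$$\mathbb P(X\ge R)\le(e\mu/R)^R,\tag{3}$$
and the right side is at most $2^{-R}$ when $R\ge6\mu$.

## 3 Fat-Shattering Dimension from a Weighted Gram Matrix

We first show what eigenvalues can and cannot measure. Let $m$ be a power of $4$, let $r=\sqrt m$, and let $e_0,\dots,e_r$ be orthonormal. One sample consists of $e_1,\dots,e_r$ and $m-r$ copies of $e_0$. A second consists of the vectors
$$\sqrt{1-r/m}\;e_0+m^{-1/2}\textstyle\sum_{j=1}^r\eta_{ij}e_j,\qquad i\le m,$$
where $(\eta_{ij})$ comprises $r$ nonconstant columns of the Sylvester–Hadamard matrix.

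Both Gram matrices have unit diagonal and nonzero eigenvalues $m-r,1,\dots,1$. Take $\epsilon=2m^{-1/4}$. The first class realizes every pattern of values $\pm3m^{-1/4}$ on $\lfloor r/9\rfloor$ points, so $H\ge c\sqrt m$. The second sample lies within $m^{-1/4}$ of a single vector, so $H\le C\ln m$.

Eigenvalues become informative once the sample is reweighted. A set $I$ of indices is *$\gamma$-shattered* if there are levels $r_i$ such that each $\eta\in\{\pm1\}^I$ has some $w_\eta\in B$ with $\eta_i(\langle w_\eta,x_i\rangle-r_i)\ge\gamma$ on $I$. Let $\operatorname{fat}(\gamma,G)$ be the largest size of such a set. For a probability vector $p$, put $S_p=\sum_ip_ix_ix_i^T$ and
$$D_p=\operatorname{tr}S_p(S_p+\gamma^2)^{-1}=\sum_l\frac{\lambda_l}{\lambda_l+\gamma^2},$$
where the $\lambda_l$ are the eigenvalues of $[\sqrt{p_ip_j}\,G_{ij}]$. The trace of the inverse is convex, so $D_p$ is concave in $p$. Hence $D=\max_pD_p$ can be approximated in polynomial time.

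The next proposition combines the eigenvalue criterion for shattering in [20] with a weighted use of restricted invertibility, as in [17].

**Proposition 3.1 (Dimension via Weighted Eigenvalues)** $\;D/4-1\le\operatorname{fat}(\gamma,G)\le2D$.

**Proof** Let $I$ be shattered, with Gram matrix $G_I$. Testing against $(w_\eta-w_{-\eta})/2$ gives $\|\sum_Iu_ix_i\|\ge\gamma\|u\|_1$ for all $u$. So $G_I$ is invertible, and the choice $u=G_I^{-1}\eta$ gives $\eta^TG_I^{-1}\eta\le\gamma^{-2}$. Averaging over $\eta$ yields $\operatorname{tr}G_I^{-1}\le\gamma^{-2}$. For $p$ uniform on $I$, Jensen's inequality now gives $D_p\ge|I|/(1+\gamma^2\operatorname{tr}G_I^{-1})\ge|I|/2$.

Conversely, let $p$ be rational with denominator $N$. Apply Theorem 2.4 to the matrix that contains the column $N^{-1/2}(S_p+\gamma^2)^{-1/2}x_i$ exactly $Np_i$ times. We obtain a set $I$ of $\lfloor D_p/4\rfloor$ distinct indices such that every eigenvalue of $G_I$ is at least $\gamma^2D_p/4\ge\gamma^2|I|$. The least norm interpolant of $\gamma\eta$ has squared norm $\gamma^2\eta^TG_I^{-1}\eta\le1$. Thus $I$ is shattered. Take the supremum over $p$. ∎

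## 4 Covering Numbers from Small Ball Probabilities

Let $g$ be a standard Gaussian vector in the span of the sample. Then $\xi=(\langle g,x_i\rangle)_{i\le m}$ has covariance $G$.

**Definition 4.1** *Put $\phi(t)=-\ln\mathbb P(\|\xi\|_\infty\le t)=-\ln\mathbb P(g\in tK^\circ)$ and*
$$\Psi(\epsilon)=\inf_{t>0}\{2t^2/\epsilon^2+\phi(t)\}.$$

**Lemma 4.2 (Kuelbs and Li [11])** $\;\ln\mathcal N(\epsilon,G)\le\Psi(\epsilon)$.

**Proof** Take a maximal set of points $w\in B$ whose pairwise differences lie outside $\epsilon K^\circ$. It yields an $\epsilon$-cover. The sets $(2t/\epsilon)w+tK^\circ$ are disjoint. By symmetry of $K^\circ$ and Jensen's inequality, each has Gaussian measure at least $\exp(-2t^2/\epsilon^2-\phi(t))$. ∎

The converse rests on the next proposition. Its closest precursor is a local width estimate of Milman and Szarek [15], which loses the cube of the logarithm of the diameter. We use Maurey's empirical method [18] together with the dyadic telescoping familiar from the Hyers–Ulam theory of approximate convexity.

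**Proposition 4.3** *Let $k\ge\ln(2m)$ be an integer with $N(K,B)\le e^k$. Then, with probability at least $1/2$,*
$$g\in8\sqrt k\,B+C\Lambda\sqrt k\,K^\circ .$$

**Proof**

*Part 1.* Choose sample points successively, each at distance more than $6\sqrt k$ from the span of the earlier ones. Suppose $k$ points could be chosen. Their absolutely convex hull would have $k$-dimensional volume at least $(12\sqrt k)^k/k!\ge(12/\sqrt k)^k$. Since $e\sqrt{2\pi e}<12$, it could not be covered by $e^k$ unit balls.

So there is a subspace $V$ of dimension less than $k$ within $6\sqrt k$ of every $x_i$. Let $P$ be the orthogonal projection onto $V^\perp$.

*Part 2.* Choose a set $T$ with $|T|\le e^k$ and a map $\pi:PK\to T$ with $\|z-\pi(z)\|\le1$. Put $n_0=\lfloor k/\ln(2m)\rfloor$. Let $J$ be least with $2^Jn_0\ge k$, so that $J\le C\Lambda$.

Let $\mathcal D$ consist of $T$, all vectors $\frac12(t+t')-t''$ with $t,t',t''\in T$, and all vectors $A-\pi(A)$ where $A$ is an average of $n_0$ of the points $\pm Px_i$, with repetition allowed. There are at most $(2m)^{n_0}\le e^k$ such averages, so $|\mathcal D|\le3e^{3k}$.

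Given $z\in PK$, draw i.i.d. vectors from $\{\pm Px_i\}$ with mean $z$. Let $A_j$ be the average of the first $2^jn_0$ of them, and $A_j'$ the average of the next $2^jn_0$. Then
$$
\begin{aligned}
z=\pi(z)&+\mathbb E[A_0-\pi(A_0)]+\sum_{j=0}^{J-1}\mathbb E\Big[\tfrac12\big(\pi(A_j)+\pi(A'_j)\big)-\pi(A_{j+1})\Big]\\
&+\mathbb E[\pi(A_J)-\pi(z)].
\end{aligned}\tag{4}
$$
Each bracketed vector lies in $\mathcal D$. The first has norm at most $1$. Those in the sum have norm at most $2$, because $A_{j+1}=(A_j+A_j')/2$. The last has expected norm at most $2+\mathbb E\|A_J-z\|\le8$.

*Part 3.* Let $Z$ be the largest value of $|\langle g,u\rangle|/\|u\|$ over nonzero $u\in\mathcal D$, or zero if there is none. By (4), $\langle g,z\rangle\le Z(\|z\|+2J+10)$ on $PK$.

We have $\mathbb EZ\le\sqrt{2\ln(2|\mathcal D|)}\le3\sqrt k$ and $\mathbb E\|g-Pg\|\le\sqrt k$. So $Z+\|g-Pg\|\le8\sqrt k$ with probability at least $1/2$. On this event,
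$$\max_{z\in K}\ \min_{\|v\|\le8\sqrt k}\langle g-v,z\rangle=\max_{z\in K}\big(\langle g,z\rangle-8\sqrt k\|z\|\big)\le8\sqrt k\,(2J+10).$$
The minimax theorem allows us to exchange the maximum and minimum, which proves the claim. ∎

The passage from this decomposition to a small ball bound follows the scheme of [11] and of Mourtada [16].

**Theorem 4.4 (Covering Numbers via Small Balls)** *For all $G$ and all $\epsilon,a>0$,*
$$\ln\mathcal N(\epsilon,G)\le\Psi(\epsilon)\le C\max\{1,\Lambda^2/a^2\}\,H(\epsilon/a,G).$$
*A single algorithm is an $(a,b)$-estimator whenever $b\ge C$ and $a^2b\ge C(\ln\ln m)^2$.*

**Proof** Rescale the sample and $\epsilon$ so that $C_0\epsilon/a=1$, and let $k=\lceil C_0H(\epsilon/a,G)\rceil\ge\ln(2m)$. By Theorem 2.3 and (1), both $N(K,B)$ and $N(B,K^\circ)$ are at most $e^k$.

The set in Proposition 4.3 is therefore covered by at most $e^k$ translates of $tK^\circ$, where $t=C\Lambda\sqrt k$. No translate of a symmetric convex set has greater Gaussian measure than the set itself [1]. Hence $\phi(t)\le k+1$, and $\Psi(\epsilon)\le2C_0^2t^2/a^2+k+1$. With Lemma 4.2 this proves the inequalities.

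In terms of a maximal linearly independent set of coordinates of $\xi$, the number $e^{-\phi(t)}$ is the integral of a Gaussian density with rational covariance over a rational polytope. Such log-concave integrals can be computed within a factor $2$, with failure probability $\delta$, in time polynomial in the input length and $\ln(1/\delta)$ [2, 14]. This gives estimates with $\phi\le\hat\phi\le\phi+2$. Return
$$\hat H=\ln m+\min_{j=0,1,\dots}\{2\cdot4^j+\hat\phi(2^j\epsilon)\}.$$
Since $\phi$ is nonincreasing, $\Psi(\epsilon)\le\hat H-\ln m\le4\Psi(\epsilon)+4$. Only those $j$ with $4^j\le1+\hat\phi(\epsilon)$ need be tried. Finally, $\phi(\epsilon)\le-\ln\mathbb P(\|g\|\le\epsilon/\max_i\|x_i\|)$ is polynomially bounded in the input length. ∎

## 5 Hardness of Estimating Covering Numbers

The factor in Theorem 4.4 arises from the number of terms in (4). We now show that every efficient method must pay it.

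**Theorem 5.1 (Approximation Threshold)** *There is an absolute constant $c>0$ such that the following hold.*

1. *If an $(a,b)$-estimator exists with $a^2b\le c(\ln\ln m)^2$ for all large $m$, then* $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.
2. *If an $(a,b)$-estimator exists for some constants $a,b$, then* $\mathrm{NP}\subseteq\mathrm{BPP}$.

We deduce this from the following reduction, which occupies Sections 5.1–5.3.

**Theorem 5.2 (Entropy Gap)** *Given a 3CNF formula of size $n$ and an integer $L\ge30$, a randomized algorithm produces a rational sample and an integer $k$ in time $n^{O(L^38^L)}$. They satisfy $L\le\ln m\le k/L$, and with probability at least $0.9$ the following hold.*

1. *If the formula is satisfiable, $K$ contains a cube of side $1/k$ and dimension at least $Lk/2$.*
2. *If it is unsatisfiable, then for every $\kappa\in[1/L,L]$,*
$$\ln N\big(K,C_2(\kappa k)^{-1/2}B\big)\le C_2\kappa k,$$
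*where $C_2\ge1$ is an absolute constant.*

**Proof (Theorem 5.1)** Run the reduction and put $\rho=\frac1{16}\sqrt{L/k}$. Let $\epsilon$ be a power of two with $\rho/2<C_0\epsilon\le\rho$.

In the satisfiable case let $d\ge Lk/2$ be the dimension of the cube. Comparing volumes and using $16/\sqrt2>e\sqrt{2\pi e}$, we get
$$N(K,\rho B)\ge\Big(\frac{\sqrt d}{k\rho\sqrt{2\pi e}}\Big)^d\ge e^d.$$
By Theorem 2.3,
$$H(\epsilon,G)\ge Lk/(2C_0).\tag{5}$$

In the unsatisfiable case take $\kappa=(32C_0^2C_2a)^2/L$, so that $C_0C_2(\kappa k)^{-1/2}\le\epsilon/a$. Provided $\kappa\le L$, Theorem 2.3 gives
$$H(\epsilon/a,G)\le C_0C_2\kappa k+k/L\le Ca^2k/L.\tag{6}$$

Suppose $a^2b\le c_1L^2$ for a small enough absolute constant $c_1$. Then $\kappa\le L$, and $b$ times the right side of (6) is at most $Lk/(4C_0)$. So the estimator decides satisfiability with probability at least $0.8$.

For assertion 2 take $L$ to be a large constant, which makes the reduction polynomial. For assertion 1 take $L=\max\{30,\lceil\ln\ln n\rceil\}$. The reduction is then quasi-polynomial and $\ln\ln m\le CL$. Hence $a^2b\le c_1L^2$ for large $n$ if $c$ is small enough. ∎

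The same proof covers the Gaussian kernel $e^{-\|x-y\|^2/2}$, with the points given as input. Its standard feature map satisfies $\|\Phi(y)-(1,y,0,\dots)\|\le\|y\|^2$, and the sample built below lies in $B$. On the points $\delta x_i$, the Gaussian class therefore contains $\delta\mathcal F_{\mathbf x}$ and is contained in $[-1,1]\mathbf 1+\delta\mathcal F_{\mathbf x}$, both up to uniform error $\delta^2$. Take $\delta=\epsilon/(8L)$ and $a\le L$. The covering number is at least $\mathcal N(\epsilon,G)$ at scale $\delta\epsilon/2$, and at most $\lceil\delta^{-2}\rceil\mathcal N(\epsilon/(4a),G)$ at scale $\delta\epsilon/(2a)$. Since $\ln(1/\delta)\le Ck/L$, the bounds (5) and (6) persist.

Upper bounds on entropy often involve a choice, such as a factorization of an operator or a chaining scheme. The next result applies even if the best choice is supplied for free.

**Corollary 5.3 (No Sharp Certificates)** *Let $a,b$ be constants. Suppose a polynomial time verifier accepts a certificate for $(G,\epsilon,u)$ only if $H(\epsilon,G)\le u$. Suppose also that it accepts some certificate of polynomial length whenever $u\ge bH(\epsilon/a,G)$. Then the polynomial hierarchy collapses.*

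**Proof** Take $L$ to be a large constant and $u=Lk/(4C_0)$. Running the reduction with public coins and asking for a certificate is an Arthur–Merlin protocol for unsatisfiability. Thus coNP $\subseteq$ AM, which implies the collapse [5]. ∎

Let $R^*(K,\sigma)=\inf_{\hat z}\sup_{z\in K}\mathbb E\|\hat z(z+\sigma g)-z\|^2$. This is the minimax prediction risk of $\ell_1$-constrained regression with design columns $x_i$.

**Corollary 5.4 (Minimax Risk)** *Approximating $R^*(K,\sigma)$ in randomized polynomial time within $c\ln\ln m$, or within a constant, has the respective consequences in Theorem 5.1.*

**Proof** Take $\sigma=1/k$. In the satisfiable case, the uniform prior on the vertices of the cube forces risk $c\sigma^2$ in each coordinate. So $R^*\ge cL/k$.

Otherwise take the net given by $\kappa=1$. Let $\hat z$ and $z_0$ be its nearest points to $z+\sigma g$ and to $z$. Then $\|\hat z-z\|^2\le\|z_0-z\|^2+2\sigma\langle g,\hat z-z_0\rangle$. The Gaussian maximal inequality gives risk at most $C(1/k+\sigma^2k)=2C/k$. The ratio between the two cases is at least $cL$, and we choose $L$ as before. ∎

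### 5.1 Construction of the Sample

The coordinates are divided into blocks on $L$ levels, and a block on level $j$ has dimension $h_j$. A convex combination that spreads evenly over $k/h_j$ blocks of level $j$ yields $k$ free coordinates of size about $1/k$. If it spreads much more widely, the coordinates become negligible. If it spreads much less widely, there are few of them.

We arrange that all levels can have the critical spread at once when the formula is satisfiable, and only boundedly many otherwise. These two behaviours are modelled on the examples of Gao [10] and Lifshits [13]. The arrangement of the games follows the multilayered construction of [8]. Random sparsification and sampling are used in the spirit of [12, 26].

*Games.* For $j=1,\dots,L$ apply Theorem 2.5 with $t_j=10L\,2^j$, obtaining $U_j,V_j,E_j,\Sigma_j,\Sigma'_j$. A *thread* is an element $\omega=(e_1,\dots,e_L)$ of $\Omega=E_1\times\dots\times E_L$, where $e_j=(u_j,v_j)$. The *questions* and *answers* of level $j$ form the sets
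$$Q_j=U_1\times\dots\times U_{j-1}\times V_j,\qquad R_j=\Sigma_1\times\dots\times\Sigma_{j-1}\times\Sigma'_j .$$
Note that $|R_j|\le2^{2c_0t_j}$. A thread has questions $q_j(\omega)=(u_1,\dots,u_{j-1},v_j)$. By biregularity, $q_j(\omega)$ is uniform when $\omega$ is uniform, and $|Q_j|$ divides $|\Omega|$.

*Parameters.* Put
$$W=4^LL^2\,2^{t_L}|\Omega||R_L|,\qquad r=L\lceil\log_2W\rceil,\qquad M=rW,$$
$$h=20c_0L,\qquad s_j=4^{-j}M,\qquad h_j=4^jh,\qquad k=Mh=s_jh_j .$$
In particular $|R_j|\le e^{h_j}$.

*Trees.* Form $W$ groups of $r$ rooted trees. Give each tree an independent uniform thread. Its nodes on level $j$ are indexed by $R_j$, and those on level $1$ are attached to the root. The parent of the node $(\sigma_1,\dots,\sigma_j,\sigma')$ on level $j+1$ is
$$(\sigma_1,\dots,\sigma_{j-1},\pi_{e_j}(\sigma_j)).$$
By a *leaf* we mean a node $\nu$ on level $L$. Its path is $\nu_1,\dots,\nu_L=\nu$.

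*Atoms.* The *atoms* of level $j$ form the set $A_j=Q_j\times R_j\times\{1,\dots,s_j/|Q_j|\}$, so $|A_j|=s_j|R_j|$. A node $\nu$ with index $\rho\in R_j$, in a tree with thread $\omega$, receives the atom $\alpha(\nu)=(q_j(\omega),\rho,l)$. The number $l$ is uniform and is drawn independently for every node.

*Points.* Each $\alpha\in A_j$ has its own block of $h_\alpha=h_j$ coordinates, and $z_\alpha$ denotes this block of a vector $z$. For a leaf $\nu$, let $\operatorname{Box}(\nu)$ consist of all $z$ with $\|z_{\alpha(\nu_j)}\|_\infty\le1/h_j$ for each $j$, and with all other blocks zero.

Choose a group, one leaf in each of its trees, and one vertex of each corresponding box. The average of these $r$ vertices is a sample point. The sample contains one point for every such choice.

Thus $m=W(|R_L|2^{h_1+\dots+h_L})^r$, and $L\le\ln m\le3rh_L\le k/L$. Since $\ln W=O(L2^L\ln n)$, we have $\ln m=O(L^38^L\ln n)$, and the running time is as stated. Every point has squared norm at most $\sum_j1/h_j\le1$.

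Call a distribution $\theta$ on the leaves *balanced* if trees in the same group have equal mass. Let $p_\alpha$ be the $\theta$-probability that $\alpha$ occurs on the path of the leaf. The sample is symmetric, and its convex hull is the union of the sets $\sum_\nu\theta(\nu)\operatorname{Box}(\nu)$ over balanced $\theta$. Side lengths of boxes add under Minkowski sums, so
$$K=\bigcup_{\theta\text{ balanced}}\{z:\|z_\alpha\|_\infty\le p_\alpha/h_\alpha\text{ for all }\alpha\}.\tag{7}$$

### 5.2 Properties of the Random Choices

**Lemma 5.5 (Threads)** *With probability at least $0.99$, both of the following hold.*

1. *Each thread is used by at most $6M/|\Omega|$ trees.*
2. *For every $T\subseteq\Omega$ with $|T|\le|\Omega|/L$, fewer than $|\Omega|$ groups contain at least $6r/L$ trees with thread in $T$.*

**Proof** By (3), the first assertion fails with probability at most $|\Omega|2^{-6M/|\Omega|}\le W2^{-6r}\le W^{-5}$. For fixed $T$, each group is exceptional with probability at most $2^{-6r/L}\le W^{-6}$, independently of the others. So the second assertion fails with probability at most $2^{|\Omega|}(W\cdot W^{-6})^{|\Omega|}\le2W^{-5}$. ∎

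For a set $S$ of atoms write $S_j=S\cap A_j$. Call $S$ *spread* if, for every $j$ and $q\in Q_j$, it contains at most $L^4s_j/|Q_j|$ atoms with question $q$. Call a node *$S$-linked* if $S$ contains both its atom and the atom of one of its proper descendants.

**Lemma 5.6 (Few Linked Nodes)** *Suppose the formula is unsatisfiable, and fix threads satisfying Lemma 5.5. With probability at least $0.99$, for every spread $S$ and every $i$, the number of $S$-linked nodes on level $i$ is at most*
$$C_1\sum_{j\ge i}2^{j-i}|S_j|+\frac{s_i}{L^2},\qquad\text{where }C_1=4(2c_0+1).$$

**Proof** Fix $i$ and a spread set $S$, and let $X$ be the number in question.

*Part 1.* We bound the mean. Let $f_j(q,\rho)$ be the fraction of the atoms $(q,\rho,\cdot)$ that lie in $S$. Then $\sum_\rho f_j(q,\rho)\le L^4$. For a thread $\omega$ define
$$y'(\sigma')=\sum_{\rho\in R_i:\ \rho_i=\sigma'}f_i(q_i(\omega),\rho),\qquad y(\sigma)=\sum_{j>i}\ \sum_{\rho\in R_j:\ \rho_i=\sigma}f_j(q_j(\omega),\rho).$$
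These functions have sums at most $L^4$ and $L^5$.

If a node on level $j>i$ has $i$th entry $\sigma$, its ancestor on level $i$ has $i$th entry $\pi_{e_i}(\sigma)$. Distinct nodes receive their atoms independently. So a tree with thread $\omega$ contributes at most $\sum_\sigma y(\sigma)y'(\pi_{e_i}(\sigma))$ to $\mathbb EX$.

When all edges except $e_i$ are fixed, $y$ depends only on $u_i$ and $y'$ only on $v_i$. By (2), the average of this bound over all $\omega\in\Omega$ is at most $L^92^{-t_i}$. Lemma 5.5 and $t_i\ge20L$ now give
$$\mathbb EX\le6ML^92^{-t_i}\le M2^{-3t_i/4}.$$

*Part 2.* Different nodes on level $i$ have disjoint subtrees, so $X$ is a sum of independent indicators. Put $\lambda=2c_0+1$ and
$$w(S)=\sum_{j\ge i}t_j|S_j|,\qquad\mu_0=M2^{-t_i/4},\qquad R=\frac{4\lambda w(S)}{t_i}+\mu_0 .$$
By (3),
$$\mathbb P(X\ge R)\le(e2^{-t_i/2})^R\le2^{-t_iR/4}\le2^{-\lambda w(S)}e^{-2\mu_0}.$$
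Only $(S_j)_{j\ge i}$ matters. Summing $2^{-\lambda w(S)}$ over all such families gives
$$\prod_{j\ge i}(1+2^{-\lambda t_j})^{|A_j|}\le\exp\Big(\sum_{j\ge i}s_j2^{-t_j}\Big)\le e^{\mu_0}.$$
Hence $X<R$ for all spread $S$, except with probability at most $e^{-\mu_0}$. Finally, $4^L\le\mu_0\le M2^{-5L}\le s_i/L^2$. A union bound over $i$ completes the proof. ∎

The next proposition turns this count into a bound for every convex combination. Its constant must be independent of $L$ for the threshold to be sharp.

**Proposition 5.7 (Few Critical Levels)** *Assume the conclusions of Lemmas 5.5 and 5.6. Let $\theta$ be balanced, let $\kappa\in[1/L,L]$, and put $y_\alpha=\kappa s_jp_\alpha$ for $\alpha\in A_j$. Then*
$$\sum_\alpha h_\alpha\min\{y_\alpha^2,\sqrt{y_\alpha}\}\le C\kappa k .$$

**Proof**

*Part 1.* Draw a leaf $\nu$ from $\theta$. Let $\theta(\nu_j)$ be the total mass of the leaves whose paths contain $\nu_j$, and set
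$$Y_j=y_{\alpha(\nu_j)},\qquad Z_j=\kappa s_j\theta(\nu_j).$$
Then $Y_j\ge Z_j>0$ and $Z_{j+1}\le Z_j/4$. Since $h_\alpha y_\alpha=\kappa kp_\alpha$, the claim is equivalent to
$$\mathbb E\sum_j\min\{Y_j,Y_j^{-1/2}\}\le C.\tag{8}$$
Call level $j$ *heavy* if $Z_j\ge1$, and *light* otherwise. The geometric decay of $Z_j$ gives
$$\sum_{j\text{ heavy}}Y_j^{-1}\le\sum_{j\text{ heavy}}Y_j^{-1/2}\le2.\tag{9}$$
For $v\in[1/L,1]$, let $S^v=\{\alpha:y_\alpha\ge v\}$, and let $N_v$ be the number of light levels with $Y_j\ge v$. By (9),
$$\sum_j\frac{|S^v_j|}{\kappa s_j}=\mathbb E\sum_j\frac{\mathbf 1[Y_j\ge v]}{Y_j}\le2+\frac{\mathbb EN_v}{v}.\tag{10}$$

*Part 2.* We reduce to spread sets. Since $\sum_{\alpha\in A_j}y_\alpha=\kappa s_j$, we have $|S^{1/L}_j|\le L^2s_j$. Call $q\in Q_j$ *crowded* if $S^{1/L}$ contains more than $L^4s_j/|Q_j|$ atoms with question $q$. At most a fraction $L^{-2}$ of $Q_j$ is crowded. So the set $T$ of threads with a crowded question has size at most $|\Omega|/L$.

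Let $\mathcal E$ be the event that the thread of $\nu$ lies in $T$ and $Z_L<1$. Because $\theta$ is balanced, the groups that are not exceptional in Lemma 5.5 contribute at most $6/L$ to $\mathbb P(\mathcal E)$. The exceptional groups contain at most $|\Omega|r|R_L|\le s_L/L^2$ leaves. Each leaf with $Z_L<1$ has mass at most $L/s_L$. Hence $\mathbb P(\mathcal E)\le7/L$.

*Part 3.* Fix $v$, and obtain $S$ from $S^v$ by deleting the atoms with crowded questions. Then $S$ is spread.

Outside $\mathcal E$, either all levels are heavy or the thread has no crowded question. In both cases, $\nu_i$ is $S$-linked for every level $i$ counted by $N_v$ except possibly the last.

Put $\tau=v/(4C_1)$. At most $1+\log_4(1/\tau)$ levels have $\tau\le Z_j<1$. Since $N_v\le L$ on $\mathcal E$, it follows that
$$\mathbb EN_v\le9+\log_4(1/\tau)+\sum_i\mathbb P(\nu_i\text{ is }S\text{-linked and }Z_i<\tau).$$
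A node with $Z_i<\tau$ has mass less than $\tau/(\kappa s_i)$. By Lemma 5.6, the identity $s_i=4^{j-i}s_j$, and (10), the last sum is at most
$$
\begin{aligned}
C_1\tau\sum_i\sum_{j\ge i}2^{i-j}\frac{|S_j|}{\kappa s_j}+\frac{\tau}{\kappa L}
&\le2C_1\tau\Big(2+\frac{\mathbb EN_v}{v}\Big)+1\\
&\le2+\tfrac12\mathbb EN_v .
\end{aligned}
$$
Therefore $\mathbb EN_v\le22+2\log_4(4C_1/v)$.

*Part 4.* Integrating over $v$ gives
$$\mathbb E\sum_{j\text{ light}}\min\{Y_j,1\}\le1+\int_{1/L}^1\mathbb EN_v\,dv\le C .$$
Together with (9), this proves (8). ∎

### 5.3 Proof of Theorem 5.2

The size and running time were checked in Section 5.1.

*Part 1.* Suppose the formula is satisfiable, and fix labellings that satisfy all $L$ games. They assign an answer to every question. Call a node or atom *honest* if its answer is the one assigned to its question. There are $s_j$ honest atoms on level $j$, and their blocks contain $k$ coordinates in all.

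The honest nodes of each tree form a path. Let $\theta$ be uniform on the $M$ honest leaves. It is balanced. On level $j$, the atoms of these paths are independent and uniform over the honest atoms. So for honest $\alpha\in A_j$, the variable $Mp_\alpha$ is binomial with mean $4^j$. Chebyshev's inequality gives
$$\mathbb P\big(p_\alpha<1/(2s_j)\big)\le4^{1-j}.$$

The expected number of coordinates in honest blocks with $p_\alpha<1/(2s_j)$ is thus at most $4k/3$. By Markov's inequality, this number is at most $Lk/2$ with probability at least $1-8/(3L)>0.9$. On each of the remaining honest coordinates, $p_\alpha/h_\alpha\ge1/(2k)$. By (7), $K$ contains the required cube.

*Part 2.* Suppose the formula is unsatisfiable. The conclusions of Lemmas 5.5 and 5.6 hold with probability at least $0.98$. Assume that they do, and fix $\kappa\in[1/L,L]$.

Let $z\in K$. By (7), there is a balanced $\theta$ with $\|\kappa kz_\alpha\|_\infty\le y_\alpha$ for all $\alpha$. Round each coordinate of $\kappa kz$ towards zero to obtain an integer vector $\zeta$. Its block $\zeta_\alpha$ vanishes unless $y_\alpha\ge1$. Proposition 5.7 therefore gives
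$$\|\kappa kz-\zeta\|^2\le\sum_\alpha h_\alpha\min\{y_\alpha^2,1\}\le C\kappa k,\qquad F(\zeta):=\sum_\alpha h_\alpha\|\zeta_\alpha\|_\infty^{1/2}\le C\kappa k .$$
So the points $\zeta/(\kappa k)$ with $F(\zeta)\le C\kappa k$ cover $K$ at radius $\sqrt{C/(\kappa k)}$.

*Part 3.* It remains to count these points. We use $2l+1\le e^{2\sqrt l}$, $\sum_{l\ge1}e^{-\sqrt l}\le2$ and $|A_j|\le s_je^{h_j}$. Summing over all integer vectors,
$$
\begin{aligned}
\sum_\zeta e^{-4F(\zeta)}&\le\prod_\alpha\Big(1+\sum_{l\ge1}(2l+1)^{h_\alpha}e^{-4h_\alpha\sqrt l}\Big)\\
&\le\prod_\alpha(1+2e^{-h_\alpha})\le\exp\Big(2\sum_js_j\Big)\le e^M\le e^{\kappa k}.
\end{aligned}
$$
Hence at most $e^{(4C+1)\kappa k}$ integer vectors satisfy $F(\zeta)\le C\kappa k$. This proves the second assertion. ∎

## 6 Conclusions

Under a standard complexity assumption, the empirical entropy of a kernel machine can be approximated from its Gram matrix within a factor of order $(\log\log m)^2$, and no better. The small ball functional attains this order. It also attains the best tradeoff between loss in entropy and loss in scale. The fat-shattering dimension on the sample has no such obstruction, and is determined by the eigenvalues of a suitably weighted Gram matrix.

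Three questions remain open. The algorithm of Section 4 relies on general log-concave integration, and a faster one would be needed for model selection. The reduction is randomized, and we have not obtained hardness from P $\ne$ NP alone. Finally, Corollary 5.4 concerns the value of the minimax risk. It does not exclude an efficient regression method that attains this risk up to a constant without being able to report it.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

[2] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *Proc. STOC*, 1991.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[4] S. Artstein, V. Milman, and S. J. Szarek. Duality of metric entropy. *Ann. of Math.*, 159, 2004.

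[5] R. Boppana, J. Håstad, and S. Zachos. Does co-NP have short interactive proofs? *Inform. Process. Lett.*, 25, 1987.

[6] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 28, 2002.

[7] B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 60, 1999.

[8] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34, 2005.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45, 1998.

[10] F. Gao. Metric entropy of convex hulls. *Israel J. Math.*, 123, 2001.

[11] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 116, 1993.

[12] B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. In *Proc. SODA*, 2014.

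[13] M. A. Lifshits. Bounds for entropy numbers for some critical operators. *Trans. Amer. Math. Soc.*, 364, 2012.

[14] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. FOCS*, 2006.

[15] V. D. Milman and S. J. Szarek. A geometric lemma and duality of entropy numbers. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, 2000.

[16] J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

[17] A. Nikolov and K. Talwar. Approximating hereditary discrepancy via small width ellipsoids. In *Proc. SODA*, 2015.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[20] S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. *J. Mach. Learn. Res.*, 14, 2013.

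[21] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190, 2012.

[22] M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 159, 1987.

[23] R. C. Williamson, J. Shawe-Taylor, B. Schölkopf, and A. J. Smola. Sample based generalization bounds. Manuscript, 1999.

[24] L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.*, 41, 2013.

[25] L. Zhang. Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.

[26] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25, 1996.
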